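# Monotonicity Suffices for Independent Learning in Static Mean-Field Games, Down to a $1/\sqrt N$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for independent learning in static mean-field games assume payoffs that are both monotone and Lipschitz. The second assumption excludes hard capacities and thresholds, and without it the mean-field equilibrium can remain exploitable however large the population is. We show that learning does not need it. Consider $N$ agents, $K$ actions, any monotone payoff map with values in $[0,1]^K$, and bandit feedback with independent noise of bounded variance. The agents share a round counter and know upper bounds on the variance and, up to a power, on $N$. They do not communicate. For every $\varepsilon\ge CK\log N/\sqrt N$, they reach an $\varepsilon$-Nash equilibrium with high probability in $\widetilde{\mathcal O}(K^{5/2}/\varepsilon^2)$ rounds, which is polylogarithmic in $N$. We also prove two lower bounds that hold even for a central planner with exact feedback. Constant accuracy requires $\Omega(\log N)$ rounds. For $N\ge K^C$, exploitability $cK^{-8}N^{-1/2}(\log N)^{-3/2}$ requires $2^{\Omega(K)}$ rounds. Thus, up to factors polynomial in $K$ and $\log N$, the best accuracy that can be learned efficiently under monotonicity alone is $1/\sqrt N$, and independent learners attain it.

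## 1. Introduction

Shared resources often fail abruptly. A server meets its deadlines until it is full, and a market is profitable until too many firms enter. The El Farol problem (Arthur, 1994) is the best-known model of this kind. Payoffs in such systems decrease with load, but not continuously.

Yardim, Cayci and He (2025) studied how a large population can learn an equilibrium from private payoff observations. They approximate the game by a variational inequality (VI) and assume that its operator is monotone and $L$-Lipschitz. Under bandit feedback they obtain expected exploitability $\widetilde{\mathcal O}(N^{3/4}T^{-1/2}+N^{-1/4})$ after $T$ rounds, with constants that depend on $L$. Their collision example fits a jump into this model by interpolating with a slope of order $N$. At that slope, even the approximation error $L/\sqrt N$ is vacuous.

The obstacle is real. Near a jump, the average policy must be correct to within about $1/\sqrt N$, and the solution of the limiting VI can be the wrong target. Meanwhile, an agent that has played polylogarithmically many rounds has statistical errors far larger than $1/\sqrt N$. We show that the population can nevertheless find an approximate equilibrium in that time, and we determine how accurate an efficiently learned equilibrium can be.

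### 1.1 Game Formulation

A static mean-field game (SMFG) has $N\ge2$ agents, a set $\mathcal A$ of $K$ actions, and a payoff map $F:\Delta_{\mathcal A}\to[0,1]^K$. Round $t$ proceeds as follows.

1. Each agent $i$ draws an action $a^i_t$ from its policy $\pi^i_t\in\Delta_{\mathcal A}$, using private randomness.
2. The actions determine the occupancy $\hat\mu_t=\frac1N\sum_i e_{a^i_t}$.
3. Under **bandit feedback**, agent $i$ sees only $r^i_t=F_{a^i_t}(\hat\mu_t)+n^i_t$, where $n^i_t$ is noise. Under **full feedback**, it sees such a value for every action.

An algorithm is *independent* if each agent's policy depends only on the round number, fixed parameters, and that agent's own actions and observations.

### 1.2 Learning Objectives

For a profile $\pi=(\pi^1,\dots,\pi^N)$, the payoff vector of agent $i$ is
$$u^i_a(\pi):=\mathbb E\big[F_a(\hat\mu)\mid a^i=a\big],$$
where the other agents draw $a^j\sim\pi^j$ independently.

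**Definition 1 (Exploitability).** The exploitability of agent $i$ is $\mathcal E^i(\pi):=\max_a u^i_a(\pi)-\langle\pi^i,u^i(\pi)\rangle$. The profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if $\mathcal E^i(\pi)\le\varepsilon$ for every $i$.

A mean-field equilibrium (MF-NE) is a point $\mu\in\Delta_{\mathcal A}$ at which the VI gap
$$\operatorname{gap}_F(\mu):=\max_aF_a(\mu)-\langle\mu,F(\mu)\rangle$$
vanishes.

**Goal.** We seek an independent algorithm whose final policies form an $\varepsilon$-NE of the $N$-player game, with a guarantee that is uniform over all monotone $F$.

### 1.3 Summary of Contributions

Throughout, $F$ is monotone with values in $[0,1]^K$, and the noise is independent with bounded variance.

1. **A replacement for the mean-field limit.** On profiles whose policies are within a factor of two of a common distribution, the expected payoff operator of the finite game is monotone up to an error $3/\sqrt N$ in a local norm (Theorem 1). No regularity of $F$ is used.
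2. **Independent learning without continuity.** Given a polynomial upper bound on $N$ and a target $\varepsilon\ge CK\log N/\sqrt N$, bandit learners reach an $\varepsilon$-NE with high probability in $\widetilde{\mathcal O}(K^{5/2}\varepsilon^{-2})$ rounds (Theorem 2). With a known budget of $T$ rounds, all agents simultaneously reach exploitability $\widetilde{\mathcal O}(K^{5/4}T^{-1/2}+KN^{-1/2})$.
3. **The time must grow with $N$.** With two actions and constant accuracy, any algorithm needs $\frac12\log_2N-5$ rounds (Theorem 3).
4. **The exponent of $N$ is optimal.** For $N\ge K^C$, any algorithm needs $2^{\Omega(K)}$ rounds to reach exploitability $cK^{-8}N^{-1/2}(\log N)^{-3/2}$ in all monotone games (Theorem 4). This bound is unconditional and allows asymmetric profiles.

### 1.4 Related Work and Comparisons

**Mean-field games.** The closest work is Yardim et al. (2025), whose model we use. Theorem 2 removes their Lipschitz assumption, improves their dependence on $N$, and holds with high probability. They leave the last two points open. Recent monotone-operator methods (Aydın et al., 2026; Bayraktar et al., 2026) solve the mean-field problem itself. Example 2 shows that this is not enough for discontinuous payoffs.

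**Anonymous games.** It is known that randomization by many players limits the influence of any one of them (Goldberg and Turchetta, 2017; Cheng et al., 2017; Peretz et al., 2022). The algorithms in that literature are centralized and take time polynomial in $N$ for fixed $K$. Lemma 1 is a weighted form of this smoothing principle. We combine it with a coupling to transfer monotonicity to the finite game.

**Small residuals in stochastic optimization.** Allen-Zhu (2018) used a sequence of increasingly regularized problems to make gradients small. Davis and Drusvyatskiy (2018) extended this to nonsmooth convex functions, and Chen and Luo (2024) to minimax problems. Our zooming stage follows their idea but keeps only the latest anchor. Foster et al. (2019) derived a logarithmic lower bound from binary search, as we do in Theorem 3. These works have a single iterate and an oracle evaluated at it.

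**Barriers and bandit feedback.** Our cooling stage is short-step path following (Nesterov and Nemirovskii, 1994). Barrier norms were used to control bandit estimators by Abernethy et al. (2008), and recently in matrix games by Fiegel et al. (2026b). The lower bounds of Fiegel et al. (2026a) concern guarantees that hold at every round. Ours concerns the final policy of a run with a prescribed accuracy.

**Query complexity.** Theorem 4 reduces from the fixed-point lower bound of Hirsch et al. (1989), in the randomized form due to Babichenko (2016). Zero-sum gadgets that force mixing are standard (Daskalakis et al., 2009). The new step is to hide the hard instance in the effect that an agent has on its own payoff, while keeping $F$ monotone.

### 1.5 Organization and Notations

Section 2 states the assumptions. Section 3 analyzes the finite game, Section 4 gives the algorithm and its guarantee, and Section 5 proves the lower bounds.

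**Notation.** We write $\operatorname{avg}_i=\frac1N\sum_i$ and $\bar\pi=\operatorname{avg}_i\pi^i$. Products, quotients and inequalities of vectors are entrywise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The number $[r]_B$ is $r$ clipped to $[-B,B]$.

## 2. Assumptions on Payoffs and Examples

**Assumption 1 (Monotone payoffs).** For all $\mu,\mu'\in\Delta_{\mathcal A}$, we have $\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\le0$.

The upper bound uses this inequality only at occupancies that $N$ agents can produce. The map $F$ may depend on $N$.

**Assumption 2 (Noise).** Given the past and the current actions, the noise variables are independent, have mean zero, and have variance at most $\sigma^2$. We put $\bar\sigma^2:=1+\sigma^2$.

**Example 1 (Hard capacities).** Suppose action $a$ uses an amount $M_{ea}\ge0$ of resource $e$. Let each cost $c_e$ be bounded and non-decreasing, for instance a step at the capacity of $e$. Let $X$ be antisymmetric and let $\psi$ be any bounded function. After an affine rescaling into $[0,1]$,
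$$F_a(\mu)=b_a-\sum_eM_{ea}\,c_e\big((M\mu)_e\big)+(X\mu)_a+\psi(\mu)$$
satisfies Assumption 1. This game need not have a potential, and $F$ need not be continuous anywhere.

**Example 2 (The mean-field approximation fails).** Let $K=2$ and $F_2\equiv\frac14$. Let $F_1(\mu)$ equal $1$, $\frac14$ or $0$ according to whether $\mu_1$ is below, at or above $\frac12$. The unique MF-NE is $(\frac12,\frac12)$. If every agent plays it, then $u^i_1\to\frac12$ as $N\to\infty$, so every agent's exploitability tends to $\frac18$.

## 3. The VI Approximation at Finite $N$

In view of Example 2, we keep $N$ finite and work with the operator
$$G(\pi):=\mathbb E\,F(\hat\mu)\in[0,1]^K,\qquad a^j\sim\pi^j\text{ independently}.$$
It depends on the whole profile. Coupling the agents one at a time gives
$$\|G(\pi)-G(\pi')\|_\infty\le\sum_i\|\pi^i-\pi'^i\|_1.\tag{1}$$

We measure errors in the local norms of the logarithmic barrier. For $p\in\Delta_{\mathcal A}$ with positive entries, a vector $d$ whose entries sum to zero, and $v\in\mathbb R^K$, define
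$$|d|_p:=\|d/p\|_2,\qquad \|v\|_{*p}:=\min_{\lambda\in\mathbb R}\|p(v-\lambda\mathbf 1)\|_2,\qquad P_p:=\operatorname{diag}(p^2)-\frac{p^2(p^2)^\top}{\|p\|_2^2}.$$
The seminorm $\|\cdot\|_{*p}$ is a Euclidean norm on $\mathbb R^K$ modulo constant vectors. Directly from the definitions,
$$\langle v,d\rangle\le\|v\|_{*p}|d|_p,\qquad |P_pv|_p^2=\langle v,P_pv\rangle=\|v\|_{*p}^2,\qquad \|d\|_1\le|d|_p,\qquad\|v\|_{*p}\le\|v\|_\infty .$$
The entries of $P_pv$ sum to zero, and $P_pv=d$ if and only if $v-d/p^2$ is constant.

If $|q-p|_p\le\frac14$, then $\frac34p\le q\le\frac54p$. The norms at $p$ and $q$ then agree within a factor of two, and
$$|P_qv|_p\le2\|v\|_{*p},\qquad\langle v,P_qv\rangle\ge\tfrac12\|v\|_{*p}^2.\tag{2}$$

Call a profile *$p$-balanced* if $p/2\le\pi^i\le2p$ for all $i$. Write $G^{i,a}(\pi):=\mathbb E[F(\hat\mu)\mid a^i=a]$.

**Lemma 1 (Influence of one agent).** For any $F$ with values in $[0,1]^K$ and any $p$-balanced $\pi$,
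$$\|G^{i,a}(\pi)-G(\pi)\|_\infty\le\lambda_a:=\sqrt{\frac2{Np_a}}.$$

*Proof.* Each agent $j\ne i$ can draw its action by tossing a fair coin and then sampling from $p$ on heads and from $2\pi^j-p$ on tails. Condition on the coins and on the actions of the agents with tails. Let $m$ be the number of heads.

Suppose agent $i$ samples from a distribution $q$. The vector $n$ of action counts of agent $i$ and the $m$ agents with heads then has density
$$\frac1{m+1}\sum_b\frac{q_b}{p_b}\,n_b$$
with respect to the multinomial law $\operatorname{Mult}(m+1,p)$. Under that law, the density is an average of $m+1$ independent variables with mean one and variance $\chi^2(q):=\sum_bq_b^2/p_b-1$. The total variation distance between the two laws is therefore at most $\frac12\sqrt{\chi^2(q)/(m+1)}$.

We have $\chi^2(e_a)\le1/p_a$ and $\chi^2(\pi^i)\le1$. Since $m\sim\operatorname{Bin}(N-1,\frac12)$, we also have $\mathbb E\frac1{m+1}\le\frac2N$. The triangle inequality and Jensen's inequality give
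$$\|G^{i,a}(\pi)-G(\pi)\|_\infty\le\tfrac12\sqrt{2/N}\,\big(p_a^{-1/2}+1\big)\le\lambda_a.\qquad\square$$

Rare actions have large influence, but the local norm gives them little weight: $\sum_ap_a^2\lambda_a^2=2/N$. This leads to a bound that does not depend on $K$ or $p$.

**Theorem 1 (Near-monotonicity of the finite game).** Let Assumption 1 hold and put $\beta:=3/\sqrt N$. For all $p$-balanced profiles $\pi,\pi'$ and all $i$,
$$\|u^i(\pi)-G(\pi)\|_{*p}\le\beta,\tag{3}$$
$$\langle G(\pi)-G(\pi'),\bar\pi-\bar\pi'\rangle\le\beta\operatorname{avg}_j|\pi^j-\pi'^j|_p.\tag{4}$$

*Proof.* Since $u^i_a=G^{i,a}_a$, inequality (3) follows from Lemma 1.

For (4), couple $a^j\sim\pi^j$ and $a'^j\sim\pi'^j$ maximally, independently across agents. For $a\ne b$, let $m^j_{ab}=\mathbb P(a^j=a,\,a'^j=b)$. With $d^j=\pi^j-\pi'^j$, the row sums of $m^j$ are $(d^j_a)_+$ and its column sums are $(d^j_b)_-$. Apply monotonicity to the two random occupancies, and then Lemma 1:
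$$\begin{aligned}0&\ge\mathbb E\langle F(\hat\mu)-F(\hat\mu'),\hat\mu-\hat\mu'\rangle\\&=\operatorname{avg}_j\sum_{a\ne b}m^j_{ab}\,\langle G^{j,a}(\pi)-G^{j,b}(\pi'),e_a-e_b\rangle\\&\ge\langle G(\pi)-G(\pi'),\bar\pi-\bar\pi'\rangle-2\operatorname{avg}_j\sum_{a\ne b}m^j_{ab}(\lambda_a+\lambda_b).\end{aligned}$$
The last inner sum equals $\sum_a\lambda_a|d^j_a|$, which is at most $\sqrt{2/N}\,|d^j|_p$ by Cauchy–Schwarz. $\square$

The error in (4) is proportional to the distance between the profiles. It therefore acts as a payoff bias of size $\beta$ at every scale, including scales far below $1/\sqrt N$.

## 4. Convergence in the Bandit Feedback Case

The algorithm runs in phases. Within a phase, an agent keeps a moving average $w$ of its payoff estimates and plays an affine function of $w$, centered at an anchor $z$. Its final policy becomes its next anchor.

There are two stages. *Cooling* lowers the weight of a logarithmic barrier and brings all policies near an approximate equilibrium. Since $G$ can be very steep, being near one does not yet imply low exploitability. *Zooming* then halves the gain in each phase until the remaining distance no longer affects payoffs.

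Let $C_0\ge10^5$ be an absolute constant, fixed in Lemma 3, and put $\kappa:=1/(10C_0)$. Given an accuracy $\varepsilon$, a failure probability $\delta$ and a bound $\bar N\ge N$, set
$$\tau:=\frac{\varepsilon}{4K},\qquad S:=\lceil2\log_2\bar N\rceil,\qquad\ell:=C_1\log\frac{\bar N\bar\sigma}{\delta},$$
where $C_1$ is a sufficiently large absolute constant.

> **Procedure** $\operatorname{Phase}(z,q,h;\eta,\rho,\nu)$, with anchor $z$, metric point $q$, reference payoff $h$, gain $\eta$, radius $\rho$ and accuracy $\nu$.
>
> 1. Set $\nu_0=\nu/C_0$, $\ \gamma=\nu_0^2/(\bar\sigma^2\ell)$, $\ B=\bar\sigma^2/\nu_0$ and $n=\lceil2\gamma^{-1}\log(100\rho/\nu)\rceil$.
> 2. Define $R(w)=z+\eta P_q(w-h)$. If this vector has a non-positive entry, use $z$ instead.
> 3. Set $w_0=h$. For $t=0,\dots,n-1$, play $a_t\sim\pi_t:=R(w_t)$, observe $r_t$, and update
> $$w_{t+1}=(1-\gamma)w_t+\gamma\hat r_t,\qquad\hat r_t:=\frac{[r_t]_B}{\pi_t(a_t)}\,e_{a_t}.$$
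> 4. Return $R(w_n)$.

> **Algorithm 1** (run separately by each agent).
>
> 1. Set $z\leftarrow\mathbf 1/K$ and $\tau'\leftarrow1/\kappa$.
> 2. *Cooling.* While $\tau'>\tau$, set
> $$z\leftarrow\operatorname{Phase}\Big(z,z,-\frac{\tau'}z;\ \frac1{\tau'},\,10\kappa\tau',\,\frac{\kappa\tau'}{16}\Big),\qquad\tau'\leftarrow\max\Big\{\tau,\Big(1-\frac\kappa{4\sqrt K}\Big)\tau'\Big\}.$$
> 3. *Zooming.* Freeze $q\leftarrow z$ and $h\leftarrow-\tau/z$. For $s=0,\dots,S-1$, set
> $$z\leftarrow\operatorname{Phase}\Big(z,q,h;\ \frac{2^{-s}}\tau,\,10\kappa\tau,\,\frac{\kappa\tau}{16\sqrt S}\Big).$$
> 4. Return $z$.

The parameters $\eta,\rho,\nu$ and the phase lengths are deterministic and common to all agents. The vectors $z^i,q^i,h^i$ are private. We write $R^i$ for the response map of agent $i$, and $P^i:=P_{q^i}$.

The analysis carries along a *witness*: a profile $y$, unknown to the agents, that is close to their anchors and whose payoffs are close to their reference payoffs. Lemma 2 produces the next witness. Lemma 3 shows that the agents approach it, and Lemmas 4 and 5 chain the phases together.

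**Definition 2 (Admissible phase).** A phase is admissible, with center $p$ and witness $y$, if $C_0\beta\le\nu\le\rho\le10$ and $\eta\rho\le1/C_0$, and if, with $g:=G(y)$, every agent satisfies
$$|q^i-p|_p\le\tfrac14,\qquad|z^i-p|_p\le\tfrac14,\qquad\|g-h^i\|_{*p}\le\rho,\qquad|z^i-y^i|_p\le\eta\rho .$$

In an admissible phase, let $\mathcal B:=\{w:\|w-g\|_{*p}\le70\rho\}$. By (2), every $w\in\mathcal B$ satisfies
$$|z^i+\eta P^i(w-h^i)-p|_p\le\tfrac14+142\eta\rho\le\tfrac12.$$
So $R^i$ is affine on $\mathcal B$, and any profile $(R^i(w^i))_i$ with all $w^i\in\mathcal B$ is $p$-balanced. The witness is $p$-balanced too.

For tuples of vectors, define $\langle v,v'\rangle_{\rm av}:=\operatorname{avg}_i\langle v^i,P^iv'^i\rangle$, with seminorm $\|\cdot\|_{\rm av}$. A single vector is identified with a constant tuple.

**Lemma 2 (The next witness).** In an admissible phase there is a vector $g^+$ such that the profile $y^{+i}:=R^i(g^+)$ satisfies $G(y^+)=g^+$ and $\|g^+-g\|_{*p}\le11\rho$. Moreover, with $D:=\eta^{-1}\big(\operatorname{avg}_i|z^i-y^i|^2_{q^i}\big)^{1/2}$,
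$$\|g^+-h\|_{\rm av}^2\le\|g-h\|_{\rm av}^2+D^2+4\beta\big(\|g^+-h\|_{\rm av}+D\big).\tag{5}$$

*Proof.* Let $\Pi$ be the radial retraction onto $\mathcal B$ about $g$. The map $w\mapsto G\big((R^i(\Pi w))_i\big)$ is continuous from $[0,1]^K$ to itself, so it has a fixed point $g^+$. Put $v=\Pi g^+-g$ and $y^{+i}=R^i(\Pi g^+)$. Then $g^+-g=\lambda v$ for some $\lambda\ge1$, and
$$y^{+i}-y^i=\eta P^iv+\big[z^i-y^i+\eta P^i(g-h^i)\big].$$
The bracket has $|\cdot|_p$-norm at most $3\eta\rho$. By (2) and (4),
$$\eta\Big(\tfrac12\|v\|_{*p}^2-3\rho\|v\|_{*p}\Big)\le\langle v,\bar y^+-\bar y\rangle\le\beta\eta\big(2\|v\|_{*p}+3\rho\big).$$
Since $\beta\le\rho$, this forces $\|v\|_{*p}\le11\rho$. Thus $\Pi g^+$ is interior to $\mathcal B$, and $\Pi g^+=g^+$.

For (5), let $f^i=(z^i-y^i)/(\eta(q^i)^2)$. Then $\eta P^if^i=z^i-y^i$ and $\|f\|_{\rm av}=D$. Write $b=g-h$ and $b^+=g^+-h$, so that $y^{+i}-y^i=\eta P^i(b^{+i}+f^i)$. Inequality (4) gives
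$$\langle b^+-b,\,b^++f\rangle_{\rm av}\le2\beta\|b^++f\|_{\rm av}.$$
Twice the left side equals $\|b^+\|_{\rm av}^2-\|b\|_{\rm av}^2-\|f\|_{\rm av}^2+\|b^+-b+f\|_{\rm av}^2$. Dropping the last term proves (5). $\square$

The coefficient of $\|g-h\|^2_{\rm av}$ in (5) is exactly one. Any larger constant would compound over the $S$ zooming phases into a power of $N$.

We next use Freedman's inequality in its Hilbert space form (Pinelis, 1994, Theorem 3.4). If martingale differences have norm at most $a$, and their conditional second moments sum to at most $v$, then their sum has norm at most $C(\sqrt{v\ell}+a\ell)$ with probability at least $1-2e^{-\ell}$.

**Lemma 3 (Tracking).** Let $C_0$ be large enough. In an admissible phase, conditionally on the past and with probability at least $1-4nNe^{-\ell}$, every agent satisfies $\|w^i_n-g^+\|_{*p}\le\nu$. On this event, the returned policies $z^{+i}$ satisfy
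$$|z^{+i}-z^i|\le26\eta\rho,\qquad|z^{+i}-y^{+i}|\le2\eta\nu\tag{6}$$
in both of the norms $|\cdot|_p$ and $|\cdot|_{q^i}$.

*Proof.* In this proof, $C$ does not depend on $C_0$. Let $\vartheta$ be the first time at which some $w^i_t$ lies outside $\mathcal B$. All martingale differences below are set to zero from time $\vartheta$ on. The parameters satisfy
$$\gamma\bar\sigma^2\ell=\nu_0^2,\qquad\gamma B\ell=\nu_0,\qquad\beta\le\nu_0\le1 .$$

*Estimates.* For $t<\vartheta$, the profile $\pi_t$ is $p$-balanced. Hence $\|\hat r^i_t\|_{*p}\le2|[r^i_t]_B|$. Also $\|w^i_t\|_{*p}\le1+70\rho\le C$. Therefore
$$\|\hat r^i_t-w^i_t\|_{*p}\le CB,\qquad\mathbb E_t\|\hat r^i_t-w^i_t\|_{*p}^2\le C\bar\sigma^2,\tag{7}$$
where $\mathbb E_t$ conditions on the history before round $t$. Since $|r-[r]_B|\le r^2/B$, each entry of $\mathbb E_t\hat r^i_t$ is within $\bar\sigma^2/B=\nu_0$ of the corresponding entry of $u^i(\pi_t)$. By (3),
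$$\|\mathbb E_t\hat r^i_t-G(\pi_t)\|_{*p}\le2\nu_0.\tag{8}$$

*Average error.* Let $V_t=\|w_t-g^+\|^2_{\rm av}$. Since $\pi^i_t-y^{+i}=\eta P^i(w^i_t-g^+)$, inequality (4) gives
$$\langle G(\pi_t)-g^+,\,w_t-g^+\rangle_{\rm av}\le2\beta\sqrt{V_t}.$$
Expanding the update and using (7) and (8), we obtain, for $t<\vartheta$,
$$\mathbb E_tV_{t+1}\le V_t+2\gamma\big(-V_t+6\nu_0\sqrt{V_t}\big)+C\gamma^2\bar\sigma^2\le(1-\gamma)V_t+C\gamma\nu_0^2 .$$
Put $U_t=\sqrt{V_t+\nu_0^2}$. The inequalities $\sqrt x\le U_t+(x-U_t^2)/(2U_t)$ and $U_t\ge\nu_0$ yield
$$\mathbb E_tU_{t+1}\le(1-\gamma/2)U_t+C\gamma\nu_0 .$$

Moreover, $|U_{t+1}-U_t|\le\gamma\|\hat r_t-w_t\|_{\rm av}$. Unrolling the recursion therefore leaves a martingale sum with differences at most $C\gamma B$ and total conditional variance at most $C\gamma\bar\sigma^2$. For each fixed $t$, this sum is at most $C\nu_0$ outside an event of probability $2e^{-\ell}$. Since $\sqrt{V_0}\le24\rho$, outside these events we have
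$$\sqrt{V_t}\le24\rho(1-\gamma/2)^t+C\nu_0\qquad\text{for }t\le\min\{\vartheta,n\}.\tag{9}$$

*Individual errors.* The update is linear, so
$$w^i_t=(1-\gamma)^th^i+\sum_{k<t}\gamma(1-\gamma)^{t-1-k}G(\pi_k)+\sum_{k<t}\gamma(1-\gamma)^{t-1-k}\big(\hat r^i_k-G(\pi_k)\big).$$
The middle term is the same for all agents. By (7), (8) and Freedman's inequality, the last term has seminorm at most $C\nu_0$, outside an event of probability $2e^{-\ell}$ for each pair $(i,t)$. Hence
$$\|w^i_t-w^j_t\|_{*p}\le2\rho(1-\gamma)^t+C\nu_0\qquad\text{for all }i,j.$$
Some agent $j$ has $\|w^j_t-g^+\|_{*p}\le2\sqrt{V_t}$. Combining this with (9) gives
$$\max_i\|w^i_t-g^+\|_{*p}\le50\rho(1-\gamma/2)^t+C\nu_0\qquad\text{for }t\le\min\{\vartheta,n\}.$$

Choose $C_0$ so that the last term is at most $\nu/2$. Then $\|w^i_t-g\|_{*p}\le62\rho$ throughout this range of $t$, so $\vartheta>n$. At $t=n$, the bound is at most $\nu$. The excluded events have total probability at most $2n(N+1)e^{-\ell}$.

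Finally, $z^{+i}-z^i=\eta P^i(w^i_n-h^i)$ with $\|w^i_n-h^i\|_{*p}\le13\rho$, and $z^{+i}-y^{+i}=\eta P^i(w^i_n-g^+)$. These identities give (6). $\square$

Call an admissible phase *successful* if the conclusion of Lemma 3 holds. The next two lemmas assume that every admissible phase is successful and that
$$16\,C_0\,S\beta\le\kappa\tau.\tag{10}$$
Condition (10) ensures that $C_0\beta\le\nu$ in every phase.

Say that the anchors are *centered at $\tau'$* if there is a profile $y$ such that, with $g=G(y)$,
$$|z^i-y^i|_{z^i}\le\kappa,\qquad\|g+\tau'/z^i\|_{*z^i}\le\kappa\tau'\qquad\text{for all }i.\tag{11}$$

Centered anchors are close to one another. Let $p$ maximize $\langle g,p\rangle+\tau'\sum_a\log p_a$ over the simplex, so that $g+\tau'/p$ is constant. For $d=p-z^i$, we have $p\le(1+|d|_{z^i})z^i$, and hence
$$\frac{|d|_{z^i}^2}{1+|d|_{z^i}}\le\sum_a\frac{d_a^2}{z^i_ap_a}=\Big\langle\frac g{\tau'}+\frac1{z^i},\,d\Big\rangle\le\kappa|d|_{z^i}.$$
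Thus $|d|_{z^i}\le2\kappa$. Changing norms in (11) now gives
$$|z^i-p|_p\le4\kappa,\qquad|z^i-y^i|_p\le2\kappa,\qquad\|g+\tau'/z^i\|_{*p}\le2\kappa\tau'.\tag{12}$$

**Lemma 4 (Cooling).** Every cooling phase is admissible, and at the end of cooling the anchors are centered at $\tau$.

*Proof.* Initially, take $y=z$. The vector $1/z^i$ is constant and $\|g\|_{*z^i}\le1=\kappa\tau'$, so (11) holds.

Suppose (11) holds at the start of a phase. By (12), the phase is admissible, with $\eta\rho=10\kappa$. Fix an agent, omit its index, and let $d=z^+-z$. By (6), we have $|d|_z\le260\kappa$ and $|z^+-p|_p\le264\kappa$. Since $d=P_z(w_n/\tau'+1/z)$, the following holds modulo constant vectors:
$$\frac{w_n}{\tau'}+\frac1{z^+}=\frac d{z^2}-\frac1z+\frac1{z^+}=\frac{d^2}{z^2z^+}.$$
The seminorm $\|\cdot\|_{*z^+}$ of the right side is at most $|d|_z^2$. Because $\kappa\le10^{-6}$,
$$\|g^++\tau'/z^+\|_{*z^+}\le(260\kappa)^2\tau'+2\nu\le\kappa\tau'/4 .$$

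Since $\|1/z^+\|_{*z^+}\le\sqrt K$, passing to the next weight $\tau''$ adds at most $\kappa\tau'/4$. The total is at most $\kappa\tau'/2\le\kappa\tau''$. Also, $|z^+-y^+|_{z^+}\le4\eta\nu\le\kappa$. So (11) holds at $\tau''$ with the witness $y^+$. $\square$

**Lemma 5 (Zooming).** Every zooming phase is admissible, and the final profile is a $4K\tau$-NE.

*Proof.* Let $z_0=q$ be the anchors after cooling, and take $y_0$ and $p$ from (11) and (12). We keep this center $p$ in all phases. Write $\eta_s=2^{-s}/\tau$ and $\rho=10\kappa\tau$. Let $z_s$, $y_s$ and $g_s=G(y_s)$ be the anchors, the witness and its payoff after $s$ phases. Put $A_s=\|g_s-h\|_{\rm av}$, and let $D_s$ be the quantity $D$ of Lemma 2 in phase $s$.

By (11), we have $A_0,D_0\le\kappa\tau$. By (12), phase $0$ is admissible and $\|h^i-h^j\|_{*p}\le4\kappa\tau$ for all $i,j$.

Suppose that phases $0,\dots,s-1$ are admissible, where $1\le s\le S$. By (6),
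$$|z^i_s-p|_p\le4\kappa+\sum_{k<s}26\eta_k\rho\le524\kappa\le\tfrac14,\qquad|z^i_s-y^i_s|_p\le4\eta_s\nu\le\eta_s\rho.\tag{13}$$
Likewise, $D_k\le4\nu=\kappa\tau/(4\sqrt S)$ for $1\le k<s$. Let $A=\max_{k\le s}A_k$. Summing (5) and using (10) gives
$$A^2\le3\kappa^2\tau^2+4\beta S(A+\kappa\tau)\le4\kappa^2\tau^2+\kappa\tau A.$$
Thus $A\le3\kappa\tau$, and some agent $j$ has $\|g_s-h^j\|_{*p}\le6\kappa\tau$. It follows that
$$\|g_s-h^i\|_{*p}\le10\kappa\tau=\rho\qquad\text{for all }i.\tag{14}$$
If $s<S$, then (13) and (14) show that phase $s$ is admissible. By induction, both inequalities hold at $s=S$.

By (13), we have $\|z^i_S-y^i_S\|_1\le2^{-S}\kappa\le\kappa/N^2$. At this distance even the crude bound (1) suffices. It gives $\|G(z_S)-g_S\|_\infty\le\kappa/N\le\kappa\tau$. Together with (3) and (14), this yields
$$\|u^i(z_S)+\tau/q^i\|_{*q^i}\le2(\beta+\kappa\tau+10\kappa\tau)\le\tau .$$
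Hence there is a number $\lambda^i$ such that
$$\lambda^i-\frac{2\tau}{q^i_a}\le u^i_a(z_S)\le\lambda^i\qquad\text{for every }a.$$
Since $z^i_S\le2q^i$, we conclude that $\mathcal E^i(z_S)\le\sum_az^i_{S,a}\cdot2\tau/q^i_a\le4K\tau$. $\square$

**Theorem 2 (Convergence without continuity).** There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $\bar N\ge N$ and $\delta\in(0,1)$, and suppose that
$$\frac{CK\log\bar N}{\sqrt N}\le\varepsilon\le1.$$
If every agent runs Algorithm 1, then with probability at least $1-\delta$ the returned policies form an $\varepsilon$-NE. With $S=\lceil2\log_2\bar N\rceil$, the number of rounds is
$$T\le C\,\frac{\bar\sigma^2K^2}{\varepsilon^2}\,\big(\sqrt K+S^2\log S\big)\log\frac{\bar N\bar\sigma}\delta .$$

*Proof.* The condition on $\varepsilon$ implies (10).

A cooling phase lasts $\mathcal O(\bar\sigma^2\ell/\tau'^2)$ rounds. Summing the geometric series gives $\mathcal O(\sqrt K\bar\sigma^2\ell/\tau^2)$ rounds of cooling. Each of the $S$ zooming phases lasts $\mathcal O(\bar\sigma^2\ell S\log S/\tau^2)$ rounds. This proves the bound on $T$.

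By Lemmas 4 and 5, each phase is admissible as long as the earlier ones were successful. By Lemma 3, all phases are therefore successful outside an event of probability $4NTe^{-\ell}$. The condition on $\varepsilon$ gives $T\le C\bar\sigma^2\ell\bar N^3$, so this probability is at most $\delta$ when $C_1$ is large enough. Lemma 5 completes the proof. $\square$

Choosing $\varepsilon$ to fit a given budget gives the following.

**Corollary 1 (Exploitability after $T$ rounds).** Let Assumptions 1 and 2 hold, and suppose the agents know $T$, $\sigma$ and a bound $\bar N$ with $N\le\bar N\le N^{\mathcal O(1)}$. After at most $T$ rounds of independent learning with bandit feedback, with probability at least $1-\delta$,
$$\max_i\mathcal E^i\le\widetilde{\mathcal O}\Big(\frac{\bar\sigma K^{5/4}}{\sqrt T}+\frac K{\sqrt N}\Big).$$
The notation hides factors polynomial in $\log(N\bar\sigma/\delta)$.

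The exponent of $T$ is optimal for independent learners. Take Gaussian noise and the constant payoffs $(\frac12+4\varepsilon,\frac12)$, in either order. An agent's policy in an $\varepsilon$-NE identifies the order, while each round gives that agent Kullback–Leibler divergence $8\varepsilon^2/\sigma^2$ between the two cases. Success with probability $\frac34$ thus requires $\Omega(\sigma^2/\varepsilon^2)$ rounds.

## 5. Lower Bounds in the Full Feedback Case

We prove both lower bounds for a *central planner*: a randomized algorithm that evaluates $F$ exactly at adaptively chosen points and then outputs a profile. A planner can simulate $T$ rounds of any learning process with $T$ queries. Both bounds hold even if only the average exploitability $\operatorname{avg}_i\mathcal E^i$ has to be small.

### 5.1 Dependence of the Time on $N$

**Theorem 3 (Logarithmic time is necessary).** Let $K=2$. Suppose that, for every monotone $F$, a planner achieves average exploitability at most $\frac1{16}$ with probability at least $\frac12$, using at most $T$ queries. Then $T\ge\frac12\log_2N-5$.

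*Proof.* For $\theta\in[\frac14,\frac34]$, let $F_1(\mu)=\mathbf 1\{\mu_1\le\theta\}$ and $F_2\equiv\frac12$. Given $a^i=1$, the occupancy $\hat\mu_1$ has mean in $[\bar\pi_1,\bar\pi_1+1/N]$ and variance at most $1/(4N)$. Chebyshev's inequality gives two implications:

- If $\bar\pi_1>\theta+2/\sqrt N$, then $u^i_1\le\frac1{16}$ for all $i$, and the average exploitability exceeds $\frac7{64}$.
- If $\bar\pi_1<\theta-2/\sqrt N$, then $u^i_1\ge\frac34$ for all $i$, and the average exploitability exceeds $\frac1{16}$.

A successful output therefore locates $\theta$ to within $2/\sqrt N$. Draw $\theta$ uniformly from at least $\sqrt N/10$ values spaced $5/\sqrt N$ apart. Each query returns one bit, so for fixed internal randomness the planner has at most $2^T$ possible outputs. Each output succeeds for at most one value of $\theta$. Hence $2^T\ge\sqrt N/20$. $\square$

### 5.2 The Barrier at $1/\sqrt N$

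We now embed an arbitrary Lipschitz VI, which need not be monotone, in a monotone SMFG. Each coordinate of the VI becomes a block of three actions. Inside a block, a steep rock–paper–scissors game forces the agents to mix almost uniformly. An agent who mixes then pays a small cost for the imbalance created by its own action. We encode the VI in that cost.

Let $H:\Delta_d\to[0,1]^d$ be $\Lambda$-Lipschitz in the Euclidean norm, where $\Lambda\ge1$. Let $\zeta\in(0,1]$ and $N\ge3$, and set
$$L:=10^{-3}\sqrt{\frac N{\log N}},\qquad\alpha:=\frac{10^{-9}\zeta^2}{\Lambda^3\log N},\qquad b:=\frac{3\alpha^2\Lambda^2}L .$$

The actions are the pairs $(j,k)$ with $1\le j\le d$ and $k\in\{0,1,2\}$. Identify $\mathbb C$ with the Euclidean plane, write $\mathrm i$ for the imaginary unit, and let $\omega=e^{2\pi\mathrm i/3}$. For an occupancy $\mu$, define
$$x_j=\sum_k\mu_{jk},\qquad y_j=\sum_k\omega^k\mu_{jk},\qquad s_j=\tfrac14-\alpha H_j(x),\qquad c_j=s_j+\mathrm i .$$
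Thus $x_j$ is the mass of block $j$ and $y_j$ is its imbalance. Let
$$\xi_j=\frac{Ly_j}{1/c_j+\lambda_j},$$
where $\lambda_j\ge0$ is the least value for which $|\xi_j|\le1$. In particular, $\xi_j=c_jLy_j$ whenever $L|y_j|\le\frac12$. The payoffs are
$$f_{jk}(\mu):=-\operatorname{Re}(\bar\omega^k\xi_j)-bx_j,\qquad F:=\tfrac12+\tfrac14f .$$
One evaluation of $F$ requires one evaluation of $H$.

**Lemma 6 (Embedding).** Suppose $N\ge144/(\alpha\zeta)$. Then $F$ is monotone and has values in $[0,1]^{3d}$. Every profile $\pi$ with average exploitability at most $\alpha\zeta L/(32N)$ satisfies $\operatorname{gap}_H(x(\bar\pi))\le\zeta$.

*Proof.* The hypothesis implies $L\ge1$ and $b\le10^{-9}$. Hence $|f_{jk}|\le2$, and $F$ has the stated range.

*Step 1: monotonicity.* Compare two occupancies, and let $\Delta$ denote the difference of a quantity between them. The vector $Ly_j-\xi_j/c_j=\lambda_j\xi_j$ lies in the normal cone of the unit disc at $\xi_j$, and normal cones are monotone. Also, $\operatorname{Re}(1/c_j)\ge\frac19$ and $|\Delta(1/c_j)|\le|\Delta s_j|$. Therefore
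$$L\langle\Delta\xi_j,\Delta y_j\rangle\ge\langle\Delta\xi_j,\Delta(\xi_j/c_j)\rangle\ge\tfrac19|\Delta\xi_j|^2-|\Delta\xi_j||\Delta s_j|\ge-\tfrac94|\Delta s_j|^2.\tag{15}$$
Summing over the blocks gives
$$\langle\Delta f,\Delta\mu\rangle=-\sum_j\langle\Delta\xi_j,\Delta y_j\rangle-b\|\Delta x\|_2^2\le\Big(\frac{9\alpha^2\Lambda^2}{4L}-b\Big)\|\Delta x\|_2^2\le0 .$$
Inequality (15) also shows that $|\Delta\xi_j|\le9(L|\Delta y_j|+\alpha)$.

From now on we measure payoffs by $f$. In these units, the average exploitability is at most $\alpha\zeta L/(8N)$. Hats denote values at the random occupancy $\hat\mu$.

*Step 2: play stays in the linear region.* We always have $\langle\xi_j,y_j\rangle\ge0$. So the population's average payoff $\mathbb E\langle f(\hat\mu),\hat\mu\rangle$ is non-positive.

Conditionally on any action of agent $i$, we have $\mathbb E|\hat y_j-y_j(\bar\pi)|\le3/\sqrt N$. For every complex number $\xi$,
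$$\max_k\big(-\operatorname{Re}(\bar\omega^k\xi)\big)\ge|\xi|/2.\tag{16}$$
By deviating within block $j$, every agent can therefore earn at least
$$\tfrac12|\xi_j(\bar\pi)|-9\big(3L/\sqrt N+\alpha\big)-b.$$
The exploitability bound now forces $|\xi_j(\bar\pi)|\le\frac14$. Hence $\lambda_j(\bar\pi)=0$ and $L|y_j(\bar\pi)|\le\frac14$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\mathbb P\big(L|\hat y_j|>\tfrac12\,\big|\,a^i\big)\le4e^{-N/(256L^2)}\le N^{-2}.$$
Replacing $\hat\xi_j$ by $\hat c_jL\hat y_j$ thus changes each expected payoff by at most $3L/N^2$.

*Step 3: expansion of the payoffs.* Put
$$x^i_j=x_j(\pi^i),\qquad w^i_j=y_j(\pi^i),\qquad Y^i_j=\sum_{m\ne i}w^m_j,\qquad W=\max_j\operatorname{avg}_i|w^i_j|.$$
Note that $|w^i_j|\le x^i_j$, so $W\le1$. From here on, $s_j$ denotes its value at $\bar\pi$.

Condition on $a^i=(j,k)$. Then $\mathbb E\hat y_j=(Y^i_j+\omega^k)/N$ and $\mathbb E\hat c_j=\tilde s^i_j+\mathrm i$. The number $\tilde s^i_j\in[0,\frac14]$ does not depend on $k$, and $|\tilde s^i_j-s_j|\le3\alpha\Lambda/\sqrt N$.

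Next we bound the covariance of $\hat c_j$ and $\hat y_j$. Let $J=(J_m)_m$ list the blocks chosen by the agents. The variable $\hat c_j$ is a function of $J$ and has variance at most $\alpha^2\Lambda^2/N$. The conditional mean
$$\mathbb E[\hat y_j\mid J]=\frac{\omega^k}N+\frac1N\sum_{m\ne i}\mathbf 1\{J_m=j\}\frac{w^m_j}{x^m_j}$$
has variance at most $N^{-2}\sum_m|w^m_j|^2/x^m_j\le W/N$. Terms with $x^m_j=0$ are omitted. By Cauchy–Schwarz,
$$|\mathbb E[\hat c_j\hat y_j]-\mathbb E\hat c_j\,\mathbb E\hat y_j|\le\alpha\Lambda\sqrt W/N.$$

Let $U^i_{jk}$ be $N/L$ times the expected payoff of agent $i$ from action $(j,k)$. We have shown that
$$\Big|U^i_{jk}+\operatorname{Re}\big(\bar\omega^k(\tilde s^i_j+\mathrm i)Y^i_j\big)+s_j\Big|\le\alpha\Lambda\sqrt W+\frac{3\alpha\Lambda}{\sqrt N}+\frac{bN}L+\frac3N\le\theta,\tag{17}$$
where $\theta:=\alpha\Lambda\sqrt W+\alpha\zeta/16$. The last inequality holds because each of the final three terms is at most $\alpha\zeta/48$.

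*Step 4: the equilibrium inequalities.* Define
$$\bar s=\sum_jx_j(\bar\pi)s_j,\qquad Z=\operatorname{avg}_i\sum_jx^i_j|Y^i_j|,\qquad M=\operatorname{avg}_i\max_j|Y^i_j|\ge Z.$$
The sum $\sum_i\overline{w^i_j}\,Y^i_j=\sum_{i\ne m}\overline{w^i_j}\,w^m_j$ is real. So the terms of (17) that contain $\mathrm i$ cancel in the population's average payoff, and
$$\operatorname{avg}_i\langle\pi^i,U^i\rangle\le\tfrac14Z-\bar s+\theta.\tag{18}$$

By (16) and (17), we have $\max_kU^i_{jk}\ge\frac12|Y^i_j|-s_j-\theta$ for every block $j$. We use this in three ways: averaging over $j$ with weights $x^i_j$, choosing $j$ to minimize $s_j$, and choosing $j$ to maximize $|Y^i_j|$. This gives
$$\operatorname{avg}_i\max_{j,k}U^i_{jk}+\theta\ \ge\ \max\Big\{\tfrac12Z-\bar s,\ \ -\min_js_j,\ \ \tfrac12M-\tfrac14\Big\}.\tag{19}$$

In these units, the average exploitability is at most $\alpha\zeta/8$. We also have $\bar s-\min_js_j=\alpha\operatorname{gap}_H(x(\bar\pi))$ and $\bar s\ge\frac14-\alpha$. Combine (18) first with the mean of the first two bounds in (19), and then with the third:
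$$\frac{\alpha\zeta}8\ge\frac\alpha2\operatorname{gap}_H(x(\bar\pi))-2\theta,\qquad\frac{\alpha\zeta}8\ge\frac M4-\alpha-2\theta.\tag{20}$$

*Step 5: bootstrapping.* The identity $w^i_j=\frac1{N-1}\sum_mY^m_j-Y^i_j$ gives $W\le3M$. Since $W\le1$, we have $\theta\le2\alpha\Lambda$. The second inequality in (20) then yields $W\le72\alpha\Lambda$.

By the choice of $\alpha$, this implies $\Lambda\sqrt W\le\zeta/16$, and so $\theta\le\alpha\zeta/8$. The first inequality in (20) now gives $\operatorname{gap}_H(x(\bar\pi))\le\zeta$. $\square$

We combine the embedding with the following published result.

**Fact (Babichenko, 2016).** There are absolute constants $\Lambda_0\ge1$ and $\varepsilon_0\in(0,\frac12]$ with the following property. Suppose a randomized algorithm has query access to a map $\phi:[0,1]^m\to[0,1]^m$ that is $\Lambda_0$-Lipschitz in $\|\cdot\|_\infty$. If, for every such map, it finds a point $v$ with $\|\phi(v)-v\|_\infty\le\varepsilon_0$ with probability at least $\frac12$, then it needs $2^{\Omega(m)}$ queries.

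**Theorem 4 (The $1/\sqrt N$ barrier).** There are absolute constants $c,C>0$ with the following property. Let $K\ge C$ be a multiple of three, and let $N\ge K^C$. Suppose that, for every monotone $F$ with values in $[0,1]^K$, a planner outputs with probability at least $\frac12$ a profile whose average exploitability is at most
$$\frac c{K^8\sqrt N(\log N)^{3/2}}.$$
Then it makes at least $2^{cK}$ queries in the worst case.

*Proof.* Write $K=3(m+1)$, and let $\phi$ be as in the Fact. For $x=(x_0,\dots,x_m)$ in the simplex, put $v_j=\min\{1,2mx_j\}$ for $j\ge1$. Define
$$\Psi_0(x)=0,\qquad\Psi_j(x)=\phi_j(v)-2mx_j\quad(j\ge1),\qquad H=\frac{\Psi+2m}{2m+1}.$$
Then $H$ has values in $[0,1]^{m+1}$ and is $\Lambda$-Lipschitz with $\Lambda=1+\Lambda_0\sqrt m$. Set $\zeta'=\varepsilon_0^2/(2m)$ and $\zeta=\zeta'/(2m+1)$.

We claim that $\operatorname{gap}_H(x)\le\zeta$ makes $v$ an approximate fixed point. Put $\Psi^*=\max_j\Psi_j(x)\ge0$. Then $\sum_jx_j(\Psi^*-\Psi_j)\le\zeta'$, and every term is non-negative.

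If $\Psi_j=-t<0$, then $x_j\ge t/(2m)$, so $t\le\sqrt{2m\zeta'}=\varepsilon_0$. It follows that $2mx_j\le\frac32$ for all $j\ge1$, and hence $x_0\ge\frac14$. The term $j=0$ then gives $\Psi^*\le4\zeta'\le\varepsilon_0$. Thus $|\Psi_j|\le\varepsilon_0$ for all $j$. Since $\phi_j(v)\in[0,1]$, this implies $\|\phi(v)-v\|_\infty\le\varepsilon_0$, as claimed.

Now apply Lemma 6 to $H$. Its hypothesis holds for $N\ge K^C$. Its exploitability threshold is a constant multiple of
$$\zeta^3\Lambda^{-3}N^{-1/2}(\log N)^{-3/2}=\Theta\big(m^{-15/2}N^{-1/2}(\log N)^{-3/2}\big).$$
For small enough $c$, the planner therefore finds an approximate fixed point of $\phi$, using one query to $\phi$ for each query to $F$. The Fact completes the proof. $\square$

**Corollary 2 (Optimality of the exponent).** Fix $a\ge0$ and $\iota>0$. No algorithm reaches exploitability $K^aN^{-1/2-\iota}$ with probability $\frac12$ in all monotone SMFGs within a number of rounds polynomial in $K$ and $N$.

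*Proof.* Take $N=K^r$ for a large fixed integer $r$. For large $K$, the target lies below the threshold of Theorem 4, while any polynomial in $K$ and $N$ is smaller than $2^{cK}$. $\square$

By Corollary 1, independent bandit learners reach exploitability $\widetilde{\mathcal O}(K/\sqrt N)$ within $\bar\sigma^2\sqrt K\,N$ rounds. Centralization and exact feedback therefore cannot improve the exponent of $N$.

## 6. Discussion and Conclusion

For bounded monotone payoffs and large populations, continuity is needed to justify the mean-field limit but is not needed for learning. The agents' own randomization smooths the payoffs and preserves monotonicity up to an error of order $1/\sqrt N$. That error is large enough to encode a general fixed-point problem, so it also marks the limit of efficient learning.

Several gaps remain. For fixed $K$, $\varepsilon$, $\sigma$ and $\delta$, our bounds on the number of rounds are $\Omega(\log N)$ and $\mathcal O(\log^3N\log\log N)$. The powers of $K$ in Theorems 2 and 4 do not match, and the absolute constants are not practical. Theorem 2 needs $N$ to exceed roughly $K^2/\varepsilon^2$, so it does not cover collision bandits with $N\le K$. Finally, the hard instances in Theorem 4 have a growing number of actions and slopes close to $\sqrt N$. The theorem does not rule out better accuracy for fixed $K$ or for a bounded Lipschitz constant.

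## References

- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- W. B. Arthur. Inductive reasoning and bounded rationality. *American Economic Review*, 1994.
- U. Aydın, T. Başar and N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 2016.
- E. Bayraktar, I. Ekren, L. Vy and Z. Zhang. Kullback-Leibler mirror-prox for measure-valued variational inequalities and mean-field equilibria. arXiv:2608.10293, 2026.
- L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 2024.
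- Y. Cheng, I. Diakonikolas and A. Stewart. Playing anonymous games using simple strategies. *SODA*, 2017.
- C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.
- D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv preprint, 2018.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087, 2026a.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026b.
- D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
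- P. W. Goldberg and S. Turchetta. Query complexity of approximate equilibria in anonymous games. *Journal of Computer and System Sciences*, 2017.
- M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- R. Peretz, A. Schreiber and E. Schulte-Geers. The Lipschitz constant of perturbed anonymous games. *International Journal of Game Theory*, 2022.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- B. Yardim, S. Cayci and N. He. A variational inequality approach to independent learning in static mean-field games. arXiv:2502.00915, 2025.
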